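# An Exact Finite-Sample Limit for Data Dropping: Can Two Replications Disagree Robustly?

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how far a change of estimator can reduce the sensitivity to data dropping measured by Broderick, Giordano, and Meager (2020). We consider two studies, of sizes $N+k$ and $N+l$, whose pooled data are exchangeable. We find the largest possible probability, over all real-valued estimators, that the first estimate exceeds the second however one drops up to $k$ and $l$ observations from the respective studies. For all $N,k,l\ge1$, the answer is an explicit hypergeometric tail. In the absence of ties, the sample quantile at level $l/(k+l)$ attains it exactly. The proof reduces the problem to the complete intersection theorem of Ahlswede and Khachatrian.

The bound implies a product law: when $k,l\le N$, robust disagreement has non-vanishing probability only if $kl=O(N)$. For i.i.d. data with $k,l\to\infty$ and $kl$ of order $N$, we obtain a sharp lower bound on the exact sensitivity of asymptotically normal estimators. In the same regime, a separate argument gives the sharp trade-off between the robustness of a binary conclusion and that of its opposite.

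## 1 Introduction

Broderick, Giordano, and Meager (2020), henceforth BGM, showed that several prominent findings in economics can be reversed by removing a handful of observations. Their Maximum Influence Perturbation (MIP) is the largest change in an estimate that results from dropping a proportion $\alpha$ of the data. For smooth estimators they approximate it by $\hat\sigma_\psi\Gamma_\alpha$, a noise level times a shape factor, and prove that $\Gamma_\alpha\le\sqrt{\alpha(1-\alpha)}$. They close by calling for methods that address this sensitivity. We ask how much any such method could achieve.

The question needs a yardstick, since a constant estimator has no sensitivity at all. We use the estimator's own variation across replications. Suppose that two teams sample the same population and apply the same procedure, and that the first team obtains the larger estimate. We call the studies *separated* if the gap exceeds the first team's downward MIP plus the second team's upward MIP. A high separation probability means that dropping data moves the estimator little compared with drawing new data. This probability is unchanged by increasing transformations of the estimator, and its definition needs no model or variance.

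Our main result, Theorem 1, gives the exact maximum of the separation probability for exchangeable data. It holds at every sample size and covers all real-valued estimators, smooth or not. A sample quantile attains the maximum when there are no ties. In particular, for two studies of equal size, the median is optimal for every common deletion budget at once.

Unequal budgets reveal a trade-off. Let the teams drop $k$ and $l$ points, with each retaining at least $N\ge\max(k,l)$. The threshold for separation is then $kl\asymp N$. An estimator can resist far more than $\sqrt N$ deletions in one direction, but it must then yield to correspondingly fewer in the other.

For i.i.d. data we make this trade-off precise in the limit $k,l\to\infty$ with $kl\asymp N$. Corollary 2 gives a sharp lower bound on the shape factors of the exact MIP of any asymptotically normal estimator. Theorem 2 gives the sharp trade-off for binary conclusions, such as sign or significance.

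Work following BGM has largely studied given estimators, either through auditing algorithms (Moitra and Rohatgi, 2023; Rubinstein and Hopkins, 2025) or through bounds for least squares (Azar et al., 2025). Related quantities for replaced observations appear in Ylvisaker (1977), Zhang (1996), and Ke and Avella Medina (2026). The classical optimality of the median concerns asymptotic bias and influence functions (Huber, 1964; Hampel, 1974). The closest general lower bound we know is that of Iverson et al. (2026). They bound, up to constants, the sensitivity to replacement of any accurate estimator of a Gaussian mean. They also treat vector estimators, which we do not.

The order $\sqrt N$ for equal budgets is not new. It follows from concentration of measure (McDiarmid, 1989; Talagrand, 1995), which Mahloujifar et al. (2019) apply to data poisoning. Our contributions are the exact finite-sample optimum and the sharp treatment of unequal budgets. The combinatorial input to Theorem 1 is due to Ahlswede and Khachatrian (1997). To our knowledge, its connection with data dropping is new.

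Section 2 states the main result. Section 3 proves it and develops the trade-offs, Section 4 gives numerical values, and Section 5 concludes. Technical proofs are in the appendices.

## 2 An exact benchmark

An *estimator* $\phi$ is any measurable real-valued function of a nonempty finite sequence of observations. It could be a regression coefficient, an endpoint of a confidence interval, or the indicator that a test rejects. Dropping data means applying $\phi$ to the remaining observations in their original order.

**Definition 1.** Let $x$ be a dataset with more than $k$ points. Let $\phi_k^-(x)$ and $\phi_k^+(x)$ be the smallest and largest values of $\phi$ obtainable by dropping at most $k$ points from $x$. The downward and upward MIPs are
$$\Psi_k^-(x):=\phi(x)-\phi_k^-(x),\qquad \Psi_k^+(x):=\phi_k^+(x)-\phi(x).$$

These are BGM's exact quantities. We make no linear approximation.

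Fix integers $N,k,l\ge1$, and write
$$n:=N+k,\qquad m:=N+l,\qquad M:=n+m.$$
The two studies observe $X=(X_1,\dots,X_n)$ and $Y=(Y_1,\dots,Y_m)$. Thus $N$ is the number of points that each must retain.

**Assumption 1.** The pooled sequence $(X_1,\dots,X_n,Y_1,\dots,Y_m)$ is exchangeable.

This covers independent samples from one population, as well as a random split of a fixed dataset.

**Definition 2.** The studies are *separated* if $\phi_k^-(X)>\phi_l^+(Y)$, or equivalently if
$$\phi(X)-\phi(Y)>\Psi_k^-(X)+\Psi_l^+(Y).$$

### 2.1 The optimal estimator

Let $h$ be a measurable real-valued score for a single observation. For $0<\tau<1$, the *sample quantile* $Q_\tau$ of a dataset of size $n'$ is its $\lceil\tau n'\rceil$-th smallest score.

**Definition 3.** With $i:=\lceil Nl/(k+l)\rceil$ and $s:=2i+l-1$, let
$$B(N,k,l):=\binom{M}{n}^{-1}\sum_{j=0}^{i-1}\binom{s}{j}\binom{M-s}{n-j}. \tag{2.1}$$

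**Theorem 1.** *Let $N,k,l\ge1$, and let Assumption 1 hold.*

*(a) For every estimator $\phi$,*
$$\Pr\big(\phi_k^-(X)>\phi_l^+(Y)\big)\le B(N,k,l).$$
*This remains true if the minimum and maximum in Definition 1 range only over subsamples of exactly $N$ points.*

*(b) If the $M$ pooled scores are almost surely distinct, then equality holds for $\phi=Q_\tau$ with $\tau=l/(k+l)$.*

The proof is in Section 3.1.

For two studies of the same size $n$, the theorem controls a two-study version of BGM's Perturbation-Inducing Proportion. Let $K$ be the least $k\ge0$ for which the intervals $[\phi_k^-(X),\phi_k^+(X)]$ and $[\phi_k^-(Y),\phi_k^+(Y)]$ intersect. Set $K=n$ if there is no such $k<n$.

**Corollary 1.** *Under Assumption 1 with $m=n$, every estimator satisfies*
$$\Pr(K>k)\le2B(n-k,k,k),\qquad 1\le k<n.$$
*If the scores are almost surely distinct, the median $Q_{1/2}$ attains equality for all these $k$ simultaneously. In particular, for even $n$, every estimator satisfies*
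$$\Pr(K\le1)\ge\binom{n}{n/2}^2\Big/\binom{2n}{n}\sim\frac{2}{\sqrt{\pi n}}.$$

*Proof.* The intervals grow with $k$. So $\{K>k\}$ is the disjoint union of the separation event and the same event with $X$ and $Y$ interchanged. Apply Theorem 1 to each.

For $k=1$ and even $n$, we have $i=n/2$ and $s=n$. The hypergeometric law in Eq. 2.1 is then symmetric about $n/2$, so $1-2B$ is its central term. ∎

### 2.2 On the assumptions

Requiring $n-k=m-l$ loses nothing. If these numbers differ, let $N$ be the larger, and suppose that $N<\min(n,m)$. Reducing a budget makes separation easier, so $B(N,n-N,m-N)$ is still an upper bound. It is also still attained. Take scores in $(0,1)$ and use the optimal quantile whenever at least $N$ points remain. On smaller datasets, return $1$ if $n-k<N$, and return $0$ if $m-l<N$.

A randomized procedure is covered if all runs share one random seed that is independent of the data, since we may condition on the seed. For exchangeable clusters, the theorem applies with whole clusters as the units that are dropped.

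## 3 Theory and interpretation

### 3.1 Intersecting families

Write $[M]:=\{1,\dots,M\}$. A family of sets is *$t$-intersecting* if any two of its members share at least $t$ elements. We use the following extension of the theorem of Erdős, Ko, and Rado (1961).

**Complete intersection theorem** (Ahlswede and Khachatrian, 1997). *Let $2\le t\le n\le M$ with $M>2n-t$. Let $r\ge0$ be an integer such that*
$$(n-t+1)\Big(2+\frac{t-1}{r+1}\Big)\le M\le(n-t+1)\Big(2+\frac{t-1}{r}\Big), \tag{3.1}$$
*where the right side is infinite for $r=0$. Then no $t$-intersecting family of $n$-element subsets of $[M]$ has more members than*
$$\mathcal F_r:=\{S\subseteq[M]:|S|=n,\ |S\cap[t+2r]|\ge t+r\}.$$

As in permutation tests and the jackknife+ (Barber et al., 2021), exchangeability turns our probability into a count. The new step is to show that the splits producing separation form an intersecting family.

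*Proof of Theorem 1(a).* Fix a pooled dataset $z=(z_1,\dots,z_M)$, and write $z_U$ for the subsequence indexed by $U$. Let $\mathcal F(z)$ consist of the $n$-element sets $S\subseteq[M]$ such that
$$\phi(z_U)>\phi(z_V)\quad\text{for all }U\subseteq S,\ V\subseteq S^c\text{ with }|U|=|V|=N.$$

We claim that $\mathcal F(z)$ is $(k+1)$-intersecting. Suppose that $S,S'\in\mathcal F(z)$ and $|S\cap S'|\le k$. Both $S\setminus S'$ and $S'\setminus S$ then have at least $N$ elements. Choose $N$-element sets $U\subseteq S\setminus S'$ and $V\subseteq S'\setminus S$. Membership of $S$ gives $\phi(z_U)>\phi(z_V)$, while membership of $S'$ gives $\phi(z_V)>\phi(z_U)$. This contradiction proves the claim.

Take $t=k+1$, so that $n-t+1=N$ and $M>2n-t$. Eq. 3.1 becomes
$$\frac{Nk}{r+1}\le k+l\le\frac{Nk}{r},$$
which holds for $r=\lfloor Nk/(k+l)\rfloor=N-i$. The complement of $[t+2r]$ in $[M]$ has $s$ elements. An $n$-element set belongs to $\mathcal F_r$ exactly when it contains at most $n-t-r=i-1$ of them. Hence
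$$|\mathcal F(z)|\le|\mathcal F_r|=\binom Mn B(N,k,l).$$

Now let $Z$ be the random pooled sequence. By Assumption 1, $(Z_S,Z_{S^c})$ has the law of $(X,Y)$ for every $n$-element set $S$. Therefore
$$\Pr\big([n]\in\mathcal F(Z)\big)=\binom Mn^{-1}\mathbb E|\mathcal F(Z)|\le B(N,k,l).$$
The event on the left is separation for subsamples of exactly $N$ points. It contains the event in Definition 2. ∎

*Proof of Theorem 1(b).* Write $X_{(j)}$ and $Y_{(j)}$ for the ordered scores in each study. We first show that, for any $\tau\in(0,1)$,
$$(Q_\tau)_k^-(X)=X_{(\lceil\tau N\rceil)},\qquad (Q_\tau)_l^+(Y)=Y_{(\lceil\tau N\rceil+l)}. \tag{3.2}$$
A subsample of $X$ of size $n'\ge N$ has quantile at least $X_{(\lceil\tau n'\rceil)}\ge X_{(\lceil\tau N\rceil)}$. Keeping the $N$ smallest scores gives equality. The quantile of a subsample of $Y$ of size $n'\ge N$ has rank in $Y$ at most
$$\lceil\tau n'\rceil+m-n'\le\lceil\tau N\rceil+l.$$
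Keeping the $N$ largest scores gives equality.

For $\tau=l/(k+l)$, separation therefore means $X_{(i)}>Y_{(i+l)}$. This happens exactly when at most $i-1$ of the $s=2i+l-1$ smallest pooled scores come from $X$. The pooled ranks occupied by $X$ form a uniformly random $n$-element subset of $[M]$. So the probability is given by Eq. 2.1. ∎

The reduction also runs in reverse. Given a $(k+1)$-intersecting family of $n$-element sets, let $Z$ be a uniformly random ordering of $[M]$. Let $\phi$ indicate whether the observed values are contained in some member of the family. The studies are separated whenever the values of $X$ form a member. Theorem 1(a) is thus equivalent to the complete intersection bound at these parameters.

### 3.2 What determines the size of the bound?

Our limit statements concern sequences of triples $(N,k,l)$ of the following kind.

**Assumption 2.** Both $k$ and $l$ tend to infinity, and $kl/N\to c^2$ for some $c\in(0,\infty)$.

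This implies $n/N\to1$ and $m/N\to1$. It does not restrict the ratio $k/l$. For example, it allows $k\sim N^{0.9}$ and $l\sim N^{0.1}$. Let $\Phi$ be the standard normal distribution function.

**Proposition 1.** *For all $N,k,l\ge1$,*
$$B(N,k,l)\le\prod_{j=0}^{l}\Big(1-\frac{k+1}{n+1+j}\Big)\le\exp\Big(-\frac{(k+1)(l+1)}{N+k+l+1}\Big). \tag{3.3}$$
*Under Assumption 2, $B(N,k,l)\to\Phi(-\sqrt2\,c)$.*

The proof is in Appendix A. When $k,l\le N$, Eq. 3.3 shows that the separation probability vanishes as $kl/N\to\infty$. The limit shows that this threshold cannot be lowered.

Averages can fall well short of the benchmark. Take i.i.d. real data with finite variance and support unbounded above, and let $k=l\sim c\sqrt N$. Dropping the $k$ largest points lowers the sample mean by $k/N$ times the excess of their average over that mean. This excess tends to infinity in probability, whereas the two sample means differ by $O_p(N^{-1/2})$. So the separation probability of the mean tends to zero, compared with the optimum $\Phi(-\sqrt2\,c)$.

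### 3.3 The role of shape

BGM bound the shape factor of their approximation from above. We can now bound the corresponding factors for the exact MIP from below.

**Corollary 2.** *Let the pooled data be i.i.d. from a fixed distribution. Suppose that $\sqrt n\,(\phi(X_1,\dots,X_n)-\phi_0)/\sigma$ converges in law to $\mathcal N(0,1)$, for constants $\phi_0$ and $\sigma>0$. Let Assumption 2 hold, and put $\alpha=k/n$ and $\beta=l/m$. Suppose that deterministic sequences $\Gamma^-,\Gamma^+\ge0$ satisfy*
$$\Pr\big(\Psi_k^-(X)\le\sigma\Gamma^-\big)\to1,\qquad\Pr\big(\Psi_l^+(Y)\le\sigma\Gamma^+\big)\to1.$$
*Then*
$$\liminf\frac{\Gamma^-+\Gamma^+}{2\sqrt{\alpha\beta}}\ge1, \tag{3.4}$$
*and the constant $2$ cannot be increased.*

*Proof.* We have $\sqrt{N\alpha\beta}\to c$. If Eq. 3.4 fails, then $\sqrt N(\Gamma^-+\Gamma^+)\le2c'$ along a subsequence, for some $c'<c$. The variable $\sqrt N(\phi(X)-\phi(Y))/\sigma$ converges in law to $\mathcal N(0,2)$. So along this subsequence the separation probability is at least $\Phi(-\sqrt2\,c')-o(1)$. This contradicts Theorem 1 and Proposition 1.

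For sharpness, fix $\tau$ and take $Q_\tau$ with scores uniform on $(0,1)$, so that $\sigma^2=\tau(1-\tau)$. By Eq. 3.2, the two MIPs are sums of $\tau k+O(1)$ and $(1-\tau)l+O(1)$ consecutive uniform spacings. In a sample of size $n$, a sum of $j$ spacings has mean $j/(n+1)$ and variance at most $j/(n+1)^2$. Hence
$$\frac{\Psi_k^-(X)}{\sigma\alpha}\xrightarrow{p}\sqrt{\frac{\tau}{1-\tau}},\qquad\frac{\Psi_l^+(Y)}{\sigma\beta}\xrightarrow{p}\sqrt{\frac{1-\tau}{\tau}}.$$
If $l/(k+l)\to\tau$, each MIP equals $\sigma\sqrt{\alpha\beta}\,(1+o_p(1))$. ∎

Suppose in particular that the bounds $\Gamma^-=\gamma^-\alpha$ and $\Gamma^+=\gamma^+\beta$ are valid for all budgets of order $\sqrt N$. Optimizing Eq. 3.4 over $\alpha/\beta$ gives
$$\gamma^-\gamma^+\ge1.$$
For a sample average of bounded scores, this is the variance inequality of Bhatia and Davis (2000). Corollary 2 shows that nonlinear and discontinuous estimators obey it too.

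Some restriction on the budgets is necessary. Clamping an estimator to $\phi_0\pm n^{-1/4}$ preserves its limit law but makes its MIP vanish at every fixed $\alpha<1$. So asymptotic normality at one distribution cannot imply Eq. 3.4 with both $\alpha$ and $\beta$ fixed.

### 3.4 Sign and significance

Now let $\phi$ take values in $\{0,1\}$. A conclusion *survives $k$ deletions* if it is reached on every subsample that omits at most $k$ points. We first ask what passing BGM's check at a fixed proportion implies about a replication.

**Corollary 3.** *Let Assumption 1 hold with $k=\lfloor\alpha n\rfloor\ge1$ and $m=n-k+l$, where $0<\alpha<1$ and $l\ge1$. Consider the event that conclusion $1$ survives $k$ deletions from $X$, but cannot be reached by dropping at most $l$ points from $Y$. For every binary $\phi$, this event has probability at most*
$$\exp\Big(-\alpha(l+1)\,\frac{n}{n+l+1}\Big).$$

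*Proof.* The event is separation. Apply Theorem 1 and Eq. 3.3, using $k+1>\alpha n$. ∎

The number of deletions needed in the replication is therefore of order $1/\alpha$, however large the studies are. For example, take $\alpha=0.01$ and any $n\ge10^6$. With $l=300$, the bound is below $0.05$.

For i.i.d. data, define
$$a:=\Pr(\text{conclusion 1 survives }k\text{ deletions from }X),$$
$$b:=\Pr(\text{conclusion 0 survives }l\text{ deletions from }Y).$$
By independence, Theorem 1 gives $ab\le B(N,k,l)$. A binary rule need not attain this bound on i.i.d. data. The next theorem finds the sharp limiting trade-off between $a$ and $b$.

**Theorem 2.** *Let Assumption 2 hold and let the pooled data be i.i.d. The distribution and the binary rule may both vary along the sequence. If $(a,b)\to(a_\infty,b_\infty)\in(0,1)^2$, then*
$$\Phi^{-1}(a_\infty)+\Phi^{-1}(b_\infty)\le-2c. \tag{3.5}$$
*For scores uniform on $(0,1)$, every pair satisfying Eq. 3.5 with equality is attained in the limit by thresholding $Q_{l/(k+l)}$.*

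*Proof.* Restricting attention to subsamples of exactly $N$ points can only increase $a$ and $b$. So Lemma 2 of Appendix B gives
$$\Phi^{-1}(a_\infty-\varepsilon)+\Phi^{-1}(b_\infty-\varepsilon)\le-2\theta c$$
for every sufficiently small $\varepsilon>0$ and every $\theta\in(0,1)$. Let $\varepsilon\to0$ and $\theta\to1$.

For attainment, fix $w\in\mathbb R$ and put $\tau=l/(k+l)$. Conclude $1$ exactly when
$$Q_\tau>\tau+w\sqrt{\tau(1-\tau)/N}.$$
By Eq. 3.2 and Lemma 1 of Appendix A, $a\to\Phi(-w-c)$ and $b\to\Phi(w-c)$. ∎

For example, if each conclusion is to be reached robustly with probability at least $1/4$, then $c^2\le\Phi^{-1}(3/4)^2\approx0.455$.

BGM observe in their Section 3.3.7 that non-significance is inherently fragile for the tests they study. Theorem 2 describes what a redesigned test can do at a distribution where both verdicts occur. It can protect either verdict against far more than $\sqrt N$ deletions. The protection available to the other verdict then falls in inverse proportion.

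For $N=2$ and symmetric rules, the trade-off between $a$ and $b$ is the trade-off between densities of cliques and independent sets in a graph. Huang et al. (2016) solved that problem exactly. Theorem 2 is a counterpart for hypergraphs whose edges have size $N\to\infty$.

## 4 Numerical illustration

Table 1 evaluates Corollary 1 at four sample sizes from BGM. We borrow only the sizes and do not reanalyze the data. The actual designs involve clustering, so their individual observations need not be exchangeable.

For the sample median without ties, Corollary 1 and Proposition 1 show that $K/\sqrt n$ converges in law to $|\mathcal N(0,1/2)|$. The two middle columns use this limit. The last column is a finite-sample guarantee for every estimator, computed from Eq. 3.3.

**Table 1: Deletions per study needed to make two replications overlap**

| Sample size $n$ | Sample median: approximate 50% point of $K$ | Sample median: approximate 95% point of $K$ | Any estimator: $k$ with $\Pr(K\le k)\ge0.95$ |
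|---|---|---|---|
| 961 (Mongolia) | 15 | 43 | 61 |
| 4,624 (cash transfers) | 32 | 94 | 132 |
| 16,560 (Mexico) | 61 | 178 | 249 |
| 23,361 (Oregon) | 73 | 212 | 295 |

The optimum can be a sensible estimator. BGM simulate the model $y=\beta x+\epsilon$ with independent centered Gaussian $x$ and $\epsilon$. In that model the median of the ratios $y/x$ is consistent for the slope, and it attains the bound in Corollary 1 exactly.

## 5 Conclusion

For exchangeable data, resistance to data dropping relative to variation across replications has an exact upper limit. Sample quantiles of untied scores reach it. The limit depends on the two deletion budgets essentially through their product, so an estimator at the limit can gain protection in one direction only by losing it in the other.

These results do not say that strong findings are fragile. When an effect is large, both replications may robustly reach the same conclusion. The results also concern the exact MIP: they show that influential subsets exist, but give no efficient way to find them.

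Two questions remain open here. One is the exact finite-sample version of Theorem 2. The other is an analogue of Theorem 1 for vector estimators, with intervals replaced by convex hulls.

## Appendix A  Order statistic calculations

**Lemma 1.** *Let Assumption 2 hold, and let the pooled scores be i.i.d. uniform on $(0,1)$. Put $\tau=l/(k+l)$, $i=\lceil\tau N\rceil$, and $d=\sqrt{N\tau(1-\tau)}$. Then, in law,*
$$\frac Nd\big(X_{(i)}-\tau\big)\to\mathcal N(-c,1),\qquad\frac Nd\big(Y_{(i+l)}-\tau\big)\to\mathcal N(c,1).$$

*Proof.* We have
$$\tau k=(1-\tau)l=\frac{kl}{k+l}=d\sqrt{kl/N}.$$
This quantity is at least $\min(k,l)/2$, so $d\to\infty$.

Fix $w\in\mathbb R$ and let $p=\tau+wd/N$. Then
$$\frac p\tau=1+\frac{w(1-\tau)}d\to1,\qquad\frac{1-p}{1-\tau}=1-\frac{w\tau}d\to1.$$
So eventually $p\in(0,1)$, and both $np(1-p)$ and $mp(1-p)$ are asymptotic to $d^2$. Moreover,
$$np-i=\tau k+wd\,\frac nN+O(1)=(w+c+o(1))\,d,$$
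$$mp-(i+l)=-(1-\tau)l+wd\,\frac mN+O(1)=(w-c+o(1))\,d.$$
The central limit theorem for binomial variables with diverging variance now gives
$$\Pr(X_{(i)}\le p)=\Pr(\mathrm{Bin}(n,p)\ge i)\to\Phi(w+c),$$
$$\Pr(Y_{(i+l)}\le p)=\Pr(\mathrm{Bin}(m,p)\ge i+l)\to\Phi(w-c).\qquad∎$$

*Proof of Proposition 1.* By Theorem 1(b), $B=\Pr(X_{(i)}>Y_{(i+l)})$ for i.i.d. uniform scores. These two order statistics are independent, so Lemma 1 gives the limit $\Phi(-\sqrt2\,c)$.

For Eq. 3.3 we use the reflection argument of Gnedenko and Korolyuk (1951). Read the pooled scores in increasing order, stepping up for a point of $Y$ and down for a point of $X$. All $\binom Mn$ paths are equally likely, and each ends at height $l-k$. On the separation event, the height after $s$ steps is at least $(i+l)-(i-1)=l+1$.

Reflect such a path after its first visit to height $l+1$. This map is injective. The reflected path ends at height $k+l+2$, so it has $N-1$ down steps. Hence
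$$B\le\frac{\binom M{N-1}}{\binom Mn}=\frac{n!\,m!}{(N-1)!\,(n+l+1)!}=\prod_{j=0}^l\frac{N+j}{n+1+j}.$$
This is the product in Eq. 3.3. Each of its $l+1$ factors is at most $\exp(-(k+1)/(n+l+1))$. ∎

## Appendix B  The bound for binary conclusions

We induct by conditioning on one observation, in the spirit of Talagrand (1995) and Bobkov (1997). The product of two one-sided increments that appears below is reminiscent of Margulis's (1974) inequality for edge and vertex boundaries. Symbols introduced in this appendix are local to it.

Fix a distribution $P$ and a measurable binary function $T$ of $N$ observations. Let $a_k(T)$ be the probability that $T=1$ on every length-$N$ subsequence of $N+k$ independent draws from $P$. Let $b_l(T)$ be the probability that $T=0$ on every length-$N$ subsequence of $N+l$ independent draws.

**Lemma 2.** *Let $0<\varepsilon<1/2$ and $0<\theta<1$. Define $q(a):=\Phi^{-1}((a-\varepsilon)_+)$, with $\Phi^{-1}(0)=-\infty$. There is an integer $k_0=k_0(\varepsilon,\theta)$ such that, for all $P$, all $N\ge1$, all $T$, and all $k,l\ge k_0$,*
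$$q(a_k(T))+q(b_l(T))\le-G(N,k,l), \tag{B.1}$$
*where*
$$G(N,k,l):=\frac{2\theta\,(\sqrt k-\sqrt{k_0})(\sqrt l-\sqrt{k_0})}{\sqrt N}.$$

*Proof.* **Choice of constants.** Put
$$R:=6\log(1/\varepsilon),\qquad\zeta:=\Phi^{-1}(1-\varepsilon),\qquad\delta:=4\sqrt R/k_0,$$
$$\rho:=\exp\big((\zeta+4\sqrt R)\delta+\delta^2/2\big).$$
As $k_0\to\infty$ we have $\rho\to1$. Since $\theta<1$, we can therefore fix an integer $k_0\ge R$ such that
$$\frac1\rho-\frac{\rho^5R}{k_0}\ge\rho^5\theta^2\Big(1+\frac1{k_0}\Big). \tag{B.2}$$
We prove Eq. B.1 by induction on $N+k+l$. Write $a=a_k(T)$ and $b=b_l(T)$.

**Boundary cases.** Suppose that $\min(k,l)=k_0$, so that $G=0$. Couple the two samples to share their first $N$ points. The events defining $a$ and $b$ are then disjoint. Hence $a+b\le1$, which gives Eq. B.1.

Suppose instead that $kl/N\ge R$. Then
$$\frac{N+k+l+1}{(k+1)(l+1)}\le\frac N{kl}+\frac1k+\frac1l\le\frac3R.$$
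Apply Theorem 1(a), for subsamples of exactly $N$ points, to two independent samples. With Eq. 3.3 it gives $ab\le e^{-R/3}=\varepsilon^2$. So $\min(a,b)\le\varepsilon$, and the left side of Eq. B.1 is $-\infty$.

**Increments of $G$.** In the remaining case, $k,l>k_0$ and $kl/N<R$. In particular, $N>k_0>1$. Write $G=G(N,k,l)$, so that $0<G\le2\sqrt R$. Define the positive numbers
$$x:=G-G(N,k-1,l),\quad y:=G-G(N,k,l-1),\quad g:=G(N-1,k,l)-G.$$
Since $\sqrt k-\sqrt{k-1}\le1/(2\sqrt{k-1})$, we have $x\le\theta\sqrt{l/(N(k-1))}$, and symmetrically for $y$. Also $g=G\,((1-1/N)^{-1/2}-1)$. It follows that
$$x,y\le\frac{\sqrt R}{k_0},\qquad xy\le\frac{\theta^2}N\Big(1+\frac1{k_0}\Big),\qquad\frac G{2N}\le g\le\frac GN. \tag{B.3}$$
In particular, $x+g\le\delta$, $y+g\le\delta$, and $Gx/2\le R/k_0$.

**Conditioning on one observation.** Let $u=q(a)$ and $v=q(b)$, and suppose for contradiction that $u+v>-G$. Since $u,v\le\zeta$, both are finite and $|u|\le\zeta+2\sqrt R$.

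Let $a(\omega)$ and $b(\omega)$ be the probabilities of the events defining $a$ and $b$ when the first observation is fixed at $\omega$. Let $T_\omega:=T(\omega,\cdot)$, a function of $N-1$ observations. Considering only the subsequences that use the first observation gives
$$a(\omega)\le a_k(T_\omega),\qquad b(\omega)\le b_l(T_\omega).$$
Considering only those that omit it gives
$$a(\omega)\le a_{k-1}(T),\qquad b(\omega)\le b_{l-1}(T).$$

Draw $\omega$ from $P$, and put $U=q(a(\omega))$ and $V=q(b(\omega))$. Apply the induction hypothesis at $(N-1,k,l)$, $(N,k-1,l)$, and $(N,k,l-1)$. Since $q$ is nondecreasing, we obtain
$$U+V\le-G-g,\qquad U+v\le-G+x,\qquad u+V\le-G+y. \tag{B.4}$$

Let $D:=\max(U-u,\,-y-g)$. The second inequality in Eq. B.4 and $u+v>-G$ give $U-u<x$. Hence $D\in[-y-g,\,x]$. By definition, $U\le u+D$. We also have
$$V\le-(u+G+g+D).$$
This follows from the first inequality in Eq. B.4 when $D=U-u$, and from the third when $D=-y-g$.

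Next, $\mathbb E\Phi(U)=\mathbb E(a(\omega)-\varepsilon)_+\ge a-\varepsilon=\Phi(u)$. Likewise, $\mathbb E\Phi(V)\ge\Phi(v)>\Phi(-u-G)$. Therefore
$$\mathbb E\Phi(u+D)\ge\Phi(u),\qquad\mathbb E\Phi(u+G+g+D)<\Phi(u+G). \tag{B.5}$$

**The two inequalities in Eq. B.5 are incompatible.** For $0\le\lambda\le G$, define
$$F_\lambda(d):=\frac{\Phi(u+\lambda+d)-\Phi(u+\lambda)}{\Phi'(u+\lambda)}=\int_0^de^{-(u+\lambda)\xi-\xi^2/2}\,d\xi.$$
Eq. B.5 says that $\mu:=\mathbb EF_0(D)\ge0$ and $\mathbb EF_G(D+g)<0$.

For $|\xi|\le\delta$, the integrand lies in $[1/\rho,\rho]$. Differentiating under the integral gives $\partial_\lambda F_\lambda(d)\ge-\rho d^2/2$ for $|d|\le\delta$. Both $D$ and $D+g$ lie in $[-\delta,\delta]$, so
$$F_G(D+g)\ge F_G(D)+\frac g\rho\ge F_0(D)-\frac{\rho G}2D^2+\frac g\rho. \tag{B.6}$$

The same bounds on the integrand give $|D|\le\rho|F_0(D)|$ and $-\rho(y+g)\le F_0(D)\le\rho x$. Take expectations in
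$$\big(\rho x-F_0(D)\big)\big(F_0(D)+\rho(y+g)\big)\ge0$$
and use $\mu\ge0$. This yields
$$\mathbb ED^2\le\rho^2\,\mathbb E\big[F_0(D)^2\big]\le\rho^4x(y+g)+\rho^3x\mu.$$

Substituting into Eq. B.6 and using $Gx/2\le R/k_0$, we find
$$\mathbb EF_G(D+g)\ge\mu\Big(1-\frac{\rho^4R}{k_0}\Big)+g\Big(\frac1\rho-\frac{\rho^5R}{k_0}\Big)-\frac{\rho^5Gxy}2.$$
By Eq. B.2, both expressions in parentheses are positive. By Eqs. B.2 and B.3, the middle term is at least
$$\frac G{2N}\,\rho^5\theta^2\Big(1+\frac1{k_0}\Big)\ge\frac{\rho^5Gxy}2.$$
So $\mathbb EF_G(D+g)\ge0$. This contradicts Eq. B.5 and completes the induction. ∎
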